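# A Short Proof of Continuous Dependence for a Class of Strongly Monotone Variational–Hemivariational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**
We give a short proof of the continuous dependence theorem of Jiang and Zeng for elliptic variational–hemivariational inequalities in a reflexive Banach space. The operator is continuous and strongly monotone, and the two nonsmooth terms obey the usual smallness condition. We show that Mosco convergence of the convex constraint sets and norm convergence of the right-hand sides imply norm convergence of the solutions. The argument takes place on one small sphere around the limit solution. It needs no a priori bound, no pseudomonotonicity and no identification of a weak limit as a solution. The growth and weak upper semicontinuity hypotheses of the original theorem are not used. Applications to optimal control and frictional contact follow.

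**Keywords** Variational–hemivariational inequality · Continuous dependence · Mosco convergence · Monotone bifunction · Optimal control

**Mathematics Subject Classification** 47J20 · 49J40 · 49J53 · 74M15

## 1 Introduction

In this paper we simplify the proof that the solution of a variational–hemivariational inequality depends continuously on its constraint set and its right-hand side. Such inequalities go back to Panagiotopoulos (see [13]) and model contact laws with both a convex and a nonconvex part. Their unique solvability in reflexive spaces was proved in [9], and an elementary approach in Hilbert spaces is surveyed in [5]. Continuous dependence is the main step towards the existence of optimal controls, see [8,14,15].

Let $X$, $\mathcal P$, $\mathcal Q$ be real reflexive Banach spaces, and let $K(p)\subset X$ be nonempty, closed and convex for each $p\in\mathcal P$. The other data are an operator $A\colon X\to X^*$, a bounded linear operator $B\colon\mathcal Q\to X^*$, a function $\varphi\colon X\times X\to\mathbb R$ convex in its second variable, a locally Lipschitz function $j\colon X\to\mathbb R$, and $f\in X^*$. Jiang and Zeng [8] studied the following problem.

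**Problem 1** Given $(p,q)\in\mathcal P\times\mathcal Q$, find $u=u(p,q)\in K(p)$ such that
$$\langle Au,v-u\rangle+\varphi(u,v)-\varphi(u,u)+j^0(u;v-u)\ge\langle f+Bq,v-u\rangle,\quad\forall v\in K(p).$$

Their main result [8, Theorem 11] says that $(p,q)\mapsto u(p,q)$ is continuous when $K(\cdot)$ is continuous in the sense of Mosco. They assume the monotonicity and smallness conditions (2)–(5) below. They also require $A$ to be Lipschitz, $\partial j$ to grow at most linearly, $\varphi(u,\cdot)$ to be positively homogeneous with $\varphi(u,u)\ge0$, and
$$u\mapsto\varphi(u,v)-\varphi(u,u)\ \text{ and }\ u\mapsto j^0(u;v-u)\ \text{ to be weakly sequentially u.s.c.}\tag{$*$}$$

The proof in [8] follows a scheme familiar from Mosco [11], in three steps:

1. Bound the perturbed solutions.
2. Show, by pseudomonotonicity and $(*)$, that a weak cluster point solves the limit problem.
3. Improve weak convergence to strong convergence.

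Xiao and Sofonea [15, Theorem 7] follow the same steps while also perturbing $A$, $\varphi$ and $j$, which stay fixed here. For sets $c(p)K+d(p)\theta$, condition $(*)$ is avoided in [8, Theorem 14] by a separate computation. Convergence of Galerkin solutions is treated in [6], in Hilbert spaces, for a convex term of one variable and an integral nonconvex term with a growth condition.

We replace the three steps by one chain of inequalities. If the perturbed solution $u_n$ stays away from the limit solution $u$, we slide it along a segment in its constraint set until it reaches a small sphere centered at $u$. The new point retains the one inequality that we need. It is bounded by construction, and only the local behavior of the data enters the estimate. The result, Theorem 9, assumes only (1)–(5). It contains all four continuous dependence theorems of [8], without the additional requirements listed above.

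The ingredients are classical. We write the problem as an equilibrium problem in the sense of Blum and Oettli [1]. The segment argument is Minty's [10], and the direct comparison of the two solutions is in the spirit of Falk [4]. Localization to a small sphere is a known device for minimizers of convex functions, see Hjort and Pollard [7, Lemma 2]. Our contribution is to combine them in this setting, which to our knowledge has not been done before.

Section 2 lists the standard facts that we use. Section 3 proves unique solvability, so that nothing is imported from the theory of hemivariational inequalities. Section 4 contains the main proof. Sections 5 and 6 treat optimal control and a contact problem.

## 2 Preliminaries

We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $\langle\cdot,\cdot\rangle$ for the pairing of $X^*$ with $X$. Since $X$ is reflexive, bounded sequences have weakly convergent subsequences, and bounded closed convex sets are weakly compact.

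**Definition 2** The Clarke directional derivative of a locally Lipschitz function $j\colon X\to\mathbb R$ is
$$j^0(u;v)=\limsup_{\zeta\to u,\ \lambda\downarrow0}\frac{j(\zeta+\lambda v)-j(\zeta)}{\lambda}.$$

**Lemma 3** [2, Proposition 2.1.1] *If $j$ is $L$-Lipschitz near $u$, then $j^0(u;\cdot)$ is positively homogeneous, subadditive and $L$-Lipschitz, and $|j^0(u;v)|\le L\|v\|$. Moreover, $j^0$ is upper semicontinuous (u.s.c.) on $X\times X$ in the norm topology.*

**Lemma 4** [3, Chap. I] *A real-valued, convex, lower semicontinuous (l.s.c.) function on a Banach space is continuous and weakly l.s.c., and it has a continuous affine minorant.*

**Definition 5** [11] Sets $K_n\subset X$ converge to $K\subset X$ in the sense of Mosco, written $K_n\xrightarrow{M}K$, if

(m1) every $v\in K$ is the norm limit of a sequence $v_n\in K_n$;

(m2) whenever $w_k\in K_{n_k}$ along a subsequence and $w_k\rightharpoonup w$, we have $w\in K$.

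## 3 Existence and Uniqueness Result

We first drop the parameters. For $f\in X^*$ and $u,v\in X$, set
$$G_f(u,v)=\langle Au-f,v-u\rangle+\varphi(u,v)-\varphi(u,u)+j^0(u;v-u).$$

**Problem 6** Find $u\in K$ such that $G_f(u,v)\ge0$ for all $v\in K$.

Our hypotheses are the following, with constants $\alpha_A>0$ and $\alpha_\varphi,\alpha_j\ge0$. The inequalities are required for all values of the variables in $X$.

$$K\subset X\text{ is nonempty, closed and convex.}\tag{1}$$

$$\begin{cases}\text{(a) } A\text{ is continuous,}\\ \text{(b) }\langle Au-Av,u-v\rangle\ge\alpha_A\|u-v\|^2.\end{cases}\tag{2}$$

$$\begin{cases}\text{(a) }\varphi(u,\cdot)\colon X\to\mathbb R\text{ is convex and l.s.c. for every }u\in X,\\ \text{(b) }\varphi(w,v)-\varphi(w,z)\le\varphi(u,v)-\varphi(u,z)+\alpha_\varphi\|w-u\|\,\|v-z\|.\end{cases}\tag{3}$$

$$\begin{cases}\text{(a) } j\text{ is locally Lipschitz,}\\ \text{(b) } j^0(u;v-u)+j^0(v;u-v)\le\alpha_j\|u-v\|^2.\end{cases}\tag{4}$$

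$$m:=\alpha_A-\alpha_\varphi-\alpha_j>0.\tag{5}$$

They follow from hypotheses (1)–(5) of [8]. In particular, (3)(b) is a rearrangement of the condition with the same number there.

**Lemma 7** *Assume (2)–(5) and let $f\in X^*$. Then for all $u,v,z\in X$:*

(i) *$G_f(u,u)=0$, and $G_f(u,\cdot)$ is convex and continuous;*

(ii) *$G_f(u,v)+G_f(v,u)\le-m\|u-v\|^2$;*

(iii) *if $w=(1-t)v+tz$ with $0\le t<1$ and $G_f(w,z)\le0$, then $G_f(w,v)\ge0$.*

*Proof* Part (i) follows from Lemmas 3 and 4. In the sum in (ii) the terms with $f$ cancel. By (2)–(4), the terms with $A$, $\varphi$ and $j$ contribute at most $-\alpha_A$, $\alpha_\varphi$ and $\alpha_j$ times $\|u-v\|^2$, respectively. Part (iii) follows from
$$0=G_f(w,w)\le(1-t)G_f(w,v)+tG_f(w,z).\qquad\square$$

The next theorem makes the solution map well defined and has no other role. We claim no novelty for it (compare [1,5,9]), and we prove it by Minty's method.

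**Theorem 8** *Assume (1)–(5). Then Problem 6 has exactly one solution for each $f\in X^*$.*

*Proof* Uniqueness is immediate from Lemma 7(ii). For existence, put
$$H(v,z)=G_f(v,z)+\tfrac m2\|v-z\|^2,\qquad C(v)=\{z\in K\mid H(v,z)\le0\}.$$
Each $C(v)$ is closed and convex. It is bounded because $G_f(v,\cdot)$ has a continuous affine minorant. Hence it is weakly compact.

Let $v_1,\dots,v_k\in K$, let $M$ be the matrix with entries $H(v_i,v_l)$, and let $\Delta$ be the simplex of probability vectors in $\mathbb R^k$. By Lemma 7(ii), all entries of $M+M^{\top}$ are nonpositive. Von Neumann's minimax theorem for matrices [12] is the equality in
$$\min_{\mu\in\Delta}\max_{\lambda\in\Delta}\lambda^{\top}M\mu=\max_{\lambda\in\Delta}\min_{\mu\in\Delta}\lambda^{\top}M\mu\le\max_{\lambda\in\Delta}\lambda^{\top}M\lambda\le0.$$
So some $\mu\in\Delta$ satisfies $\sum_l\mu_lH(v_i,v_l)\le0$ for all $i$. By convexity, $\sum_l\mu_lv_l$ lies in every $C(v_i)$. Weak compactness now gives a point $u\in\bigcap_{v\in K}C(v)$. In particular, $G_f(w,u)\le0$ for all $w\in K$.

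Fix $v\in K$ and let $w_t=(1-t)v+tu$ for $0\le t<1$. Lemma 7(iii) and (3)(b) give
$$\begin{aligned}0\le G_f(w_t,v)\le{}&\langle Aw_t-f,v-w_t\rangle+\varphi(u,v)-\varphi(u,w_t)\\&+\alpha_\varphi\|w_t-u\|\,\|v-w_t\|+j^0(w_t;v-w_t).\end{aligned}$$
Let $t\uparrow1$. Since $A$ and $\varphi(u,\cdot)$ are continuous and $j^0$ is u.s.c., we obtain $G_f(u,v)\ge0$. □

## 4 Continuous Dependence

The following is the main result.

**Theorem 9** *Assume (2)–(5). Let $K_n$ and $K$ satisfy (1), with $K_n\xrightarrow{M}K$, and let $f_n\to f$ in $X^*$. Let $u_n$ and $u$ solve Problem 6 with data $(K_n,f_n)$ and $(K,f)$, respectively. Then $u_n\to u$ in $X$.*

*Proof* Choose $r,L>0$ such that, whenever $\|w-u\|\le r$, we have $\|Aw-f\|\le L$ and $j$ is $L$-Lipschitz near $w$. For such $w$ and any $v\in X$, Lemma 3 and (3)(b) give
$$G_f(w,v)-G_f(w,u)\le\rho(v):=(2L+\alpha_\varphi r)\|v-u\|+\varphi(u,v)-\varphi(u,u).\tag{6}$$
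By (m1) there are $v_n\in K_n$ with $v_n\to u$. Then $\rho(v_n)\to0$ by Lemma 4.

Suppose that $u_n\not\to u$. Then there is $\delta\in(0,r]$ such that, along a subsequence,
$$\|v_n-u\|<\delta<\|u_n-u\|.$$
Choose $w_n$ on the open segment between $v_n$ and $u_n$ with $\|w_n-u\|=\delta$. Then $w_n\in K_n$. Along a further subsequence $w_n\rightharpoonup w$, and $w\in K$ by (m2).

Since $u_n$ is a solution, $G_{f_n}(u_n,w_n)\ge0$. Lemma 7(ii) gives $G_{f_n}(w_n,u_n)\le0$, and Lemma 7(iii) gives $G_{f_n}(w_n,v_n)\ge0$. The last inequality says that
$$G_f(w_n,v_n)\ge\langle f_n-f,v_n-w_n\rangle\ge-2\delta\|f_n-f\|.\tag{7}$$
Applying Lemma 7(ii), (6) and (7) in turn, we get
$$m\delta^2+G_f(u,w_n)\le-G_f(w_n,u)\le\rho(v_n)-G_f(w_n,v_n)\le\rho(v_n)+2\delta\|f_n-f\|.$$
The right-hand side tends to $0$. The function $G_f(u,\cdot)$ is convex and continuous, hence weakly l.s.c. Therefore $G_f(u,w)\le-m\delta^2<0$. This is impossible, because $w\in K$ and $u$ is a solution. □

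We return to Problem 1, which is Problem 6 with data $(K(p),f+Bq)$.

**Theorem 10** *Assume (2)–(5), and let each $K(p)$ satisfy (1). Then Problem 1 has a unique solution $u(p,q)$ for all $(p,q)$, and*
$$K(p_n)\xrightarrow{M}K(\overline p),\quad Bq_n\to B\overline q\quad\Longrightarrow\quad u(p_n,q_n)\to u(\overline p,\overline q)\ \text{ in }X.\tag{8}$$
*In particular, $u(p_n,q_n)\to u(\overline p,\overline q)$ in each of the following cases.*

(i) *$p_n\to\overline p$, $q_n\to\overline q$, and $K(\cdot)$ takes norm convergent sequences to Mosco convergent ones, with limit $K(\lim p_n)$.*

(ii) *$p_n\rightharpoonup\overline p$, $q_n\rightharpoonup\overline q$, $K(\cdot)$ has the same property for weakly convergent sequences, and $B$ takes weakly convergent sequences to norm convergent ones.*

(iii) *$K(p)=c(p)K+d(p)\theta$, where $K$ satisfies (1), $\theta\in X$ and $c,d\colon\mathcal P\to\mathbb R$, and we have $c(p_n)\to c(\overline p)\ne0$, $d(p_n)\to d(\overline p)$ and $Bq_n\to B\overline q$.*

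*Proof* Unique solvability is Theorem 8, and (8) is Theorem 9 with $f_n=f+Bq_n$ and limit $f+B\overline q$. Cases (i) and (ii) are instances of (8).

In case (iii) we check Mosco convergence. For $x\in K$ we have $c(p_n)x+d(p_n)\theta\to c(\overline p)x+d(\overline p)\theta$, which is (m1). If $w_n\in K(p_n)$ and $w_n\rightharpoonup w$ along a subsequence, then for large $n$
$$K\ni\frac{w_n-d(p_n)\theta}{c(p_n)}\rightharpoonup\frac{w-d(\overline p)\theta}{c(\overline p)}.$$
Since $K$ is weakly closed, $w\in K(\overline p)$, which is (m2). □

Cases (i) and (ii) contain Theorems 11 and 12 of [8]. Case (iii) contains Theorems 14 and 17 of [8]. The last of these asks for a linear function $c$ that is positive on all of $\mathcal P$, which cannot hold at $p=0$. Case (iii) covers continuous linear $c,d$ and weakly convergent $p_n$ whenever $c(\overline p)\neq0$.

**Remark 11** Condition $(*)$ does not follow from (1)–(5). Take $X=\ell^2$, $A=I$, $\varphi=0$ and $j(u)=-\frac14\|u\|^2$, so that $\alpha_A=1$ and $\alpha_j=\frac12$. The unit vectors satisfy $e_n\rightharpoonup0$, but $j^0(e_n;-e_n)=\frac12>0=j^0(0;0)$.

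**Remark 12** The proof of [8, Theorem 11] starts from the a priori estimate [8, (7)], whose right-hand side does not depend on the constraint set. That estimate needs a further assumption, such as $0\in K(p)$. Indeed, for $X=\mathbb R$, $A=I$, $\varphi=j=0$, $f+Bq=0$ with $q=0$, and $K(p)=[1,\infty)$, it would give $u=0$, whereas $u=1$. The step can be repaired as in [15, Lemma 8]. Our proof does not need it.

## 5 Optimal Control Problems

Let $\mathcal P_{ad}\subset\mathcal P$ and $\mathcal Q_{ad}\subset\mathcal Q$ be nonempty, and let $F\colon\mathcal P\times\mathcal Q\times X\to\mathbb R$. We consider the problem
$$\text{minimize }F(p,q,u(p,q))\text{ over }(p,q)\in\mathcal P_{ad}\times\mathcal Q_{ad}.\tag{9}$$
Let $\rightsquigarrow$ denote either norm convergence throughout or weak convergence throughout. For all sequences $(p_n,q_n)\rightsquigarrow(p,q)$ with terms and limit in $\mathcal P_{ad}\times\mathcal Q_{ad}$, we assume
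$$K(p_n)\xrightarrow{M}K(p)\quad\text{and}\quad Bq_n\to Bq,\tag{10}$$
$$F(p,q,u)\le\liminf F(p_n,q_n,u_n)\quad\text{whenever }u_n\to u\text{ in }X.\tag{11}$$

**Theorem 13** *Assume (2)–(5), (10) and (11), and let each $K(p)$ satisfy (1). Suppose also that one of the following holds.*

(a) *$\mathcal P_{ad}$ and $\mathcal Q_{ad}$ are sequentially compact for $\rightsquigarrow$.*

(b) *$\rightsquigarrow$ is weak convergence, $\mathcal P_{ad}$ and $\mathcal Q_{ad}$ are weakly closed, and $\inf_{u\in X}F(p,q,u)\to+\infty$ as $\|p\|+\|q\|\to\infty$.*

*Then problem (9) has a solution.*

*Proof* Let $(p_n,q_n)$ be a minimizing sequence. In case (b) it is bounded. So in both cases a subsequence satisfies $(p_n,q_n)\rightsquigarrow(\overline p,\overline q)\in\mathcal P_{ad}\times\mathcal Q_{ad}$. By (10) and (8), $u(p_n,q_n)\to u(\overline p,\overline q)$. By (11), the pair $(\overline p,\overline q)$ is a minimizer. □

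Together with the verification of Mosco convergence in Theorem 10(iii), case (a) gives Theorems 18–21 of [8], and case (b) gives Theorem 22 of [8].

## 6 Frictional Contact Problem

We illustrate the results on the contact model of [9] and [8, Sect. 6], for an elastic layer whose thickness is bounded away from zero. Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain whose boundary $\Gamma$ is split into measurable parts $\Gamma_1,\Gamma_2,\Gamma_3$, with $\operatorname{meas}\Gamma_1>0$. By Korn's inequality,
$$V=\{v\in H^1(\Omega;\mathbb R^N)\mid v=0\text{ on }\Gamma_1\}$$
is a Hilbert space with norm $\|\varepsilon(v)\|_{L^2}$, where $\varepsilon(v)$ is the symmetric gradient. Let $\gamma\colon V\to L^2(\Gamma;\mathbb R^N)$ be the trace operator, and let $v_\nu$ and $v_\tau$ be the normal and tangential components of $\gamma v$.

Let $f\in V^*$ and $B\in\mathcal L(\mathcal Q;V^*)$. The functions $\mathcal A(x,\cdot)$, $F_b(x,\cdot)$, $j_\nu(x,\cdot)$ are measurable in $x$, and the constants below do not depend on $x$. We assume:

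- $\mathcal A(x,\cdot)$ acts on symmetric matrices, vanishes at $0$, is Lipschitz, and is strongly monotone with constant $\alpha_{\mathcal A}$.
- $F_b(x,\cdot)\colon\mathbb R\to[0,\infty)$ vanishes at $0$ and is $L_{F_b}$-Lipschitz.
- $j_\nu(\cdot,0)\in L^1(\Gamma_3)$ and $|j_\nu(x,r)-j_\nu(x,s)|\le\overline c\,(1+|r|+|s|)|r-s|$ for $r,s\in\mathbb R$.
- $r\mapsto j_\nu(x,r)+\frac12\alpha_{j_\nu}r^2$ is convex, with $\alpha_{j_\nu}\ge0$.
- $g\colon\mathcal P\to L^\infty(\Gamma_3)$ is continuous, and $\operatorname{ess\,inf}g(p)>0$ for each $p$.

Put $U(p)=\{v\in V\mid v_\nu\le g(p)\text{ a.e. on }\Gamma_3\}$.

**Problem 14** Find $u=u(p,q)\in U(p)$ such that, for all $v\in U(p)$,
$$\int_\Omega\mathcal A(\varepsilon(u))\cdot\varepsilon(v-u)\,dx+\int_{\Gamma_3}\Big(F_b(u_\nu)\big(|v_\tau|-|u_\tau|\big)+j_\nu^0(u_\nu;v_\nu-u_\nu)\Big)\,d\Gamma\ge\langle f+Bq,v-u\rangle.$$

**Theorem 15** *Under these assumptions, suppose that $(L_{F_b}+\alpha_{j_\nu})\|\gamma\|^2<\alpha_{\mathcal A}$. Then Problem 14 has a unique solution, and $(p,q)\mapsto u(p,q)$ is continuous from $\mathcal P\times\mathcal Q$ to $V$. If $\mathcal P_{ad}$ and $\mathcal Q_{ad}$ are nonempty and compact and $F$ is l.s.c., then the corresponding problem (9) has a solution.*

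*Proof* Take $X=V$, $K(p)=U(p)$ and
$$\langle Au,v\rangle=\int_\Omega\mathcal A(\varepsilon(u))\cdot\varepsilon(v)\,dx,\quad\varphi(u,v)=\int_{\Gamma_3}F_b(u_\nu)|v_\tau|\,d\Gamma,\quad j(v)=\int_{\Gamma_3}j_\nu(v_\nu)\,d\Gamma.$$
Each $U(p)$ is closed and convex and contains $0$. The Cauchy–Schwarz inequality shows that (2) and (3) hold with $\alpha_A=\alpha_{\mathcal A}$ and $\alpha_\varphi=L_{F_b}\|\gamma\|^2$, and that $j$ is locally Lipschitz.

Both $j$ and $j_\nu(x,\cdot)$ are sums of a continuous convex function and a smooth quadratic. Their Clarke derivatives are therefore one-sided directional derivatives [2, Proposition 2.3.6]. Dominated convergence gives $j^0(u;v)=\int_{\Gamma_3}j_\nu^0(u_\nu;v_\nu)\,d\Gamma$, so Problem 14 is an instance of Problem 1. Convexity of $v\mapsto j(v)+\frac12\alpha_{j_\nu}\|v_\nu\|_{L^2(\Gamma_3)}^2$ gives (4)(b) with $\alpha_j=\alpha_{j_\nu}\|\gamma\|^2$. Thus (5) holds.

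Let $p_n\to p$, and set
$$t_n=\max\Big\{0,\ 1-\frac{\|g(p_n)-g(p)\|_{L^\infty}}{\operatorname{ess\,inf}g(p)}\Big\}.$$
Then $t_n\to1$ and $t_ng(p)\le g(p_n)$. For $v\in U(p)$ we get $t_nv\in U(p_n)$ and $t_nv\to v$, which is (m1). Condition (m2) holds because $\gamma$ is weakly continuous and the cone of nonpositive functions is weakly closed in $L^2(\Gamma_3)$. Theorems 10(i) and 13(a) now apply. □
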